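# The price of an unknown Lipschitz constant in global optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, from function values, of functions on $[0,1]^d$ that are $L$-Lipschitz in the maximum norm and, for small $\delta$, come within $\delta$ of their minimum on a set of volume at most $D\delta^{d/2}$. For known $L$, the worst case cost of error $\varepsilon$ is of order $DL^d\varepsilon^{-d/2}$. A method that is not told the parameters needs, as $\varepsilon\to0$, a multiple $\varphi(L,D)$ of this quantity.

We determine the possible overheads $\varphi$ up to factors depending only on $d$: the sums of $1/\varphi$ along certain monotone chains must be bounded. In particular, growth like $\ln L\,(\ln\ln L)^2$ is possible and growth like $\ln L\,\ln\ln L$ is not. If $D$ is known and $L\in[L_0,L_1]$, the least uniform overhead of deterministic methods is asymptotic to $d\,4^{-d}\ln(L_1/L_0)$ as $L_1/L_0\to\infty$. For the expected error of Monte-Carlo methods, this constant is multiplied by exactly $\frac{2}{d+2}\bigl(\frac{d}{d+2}\bigr)^{d/2}$.

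## 1 Introduction

Let $f:[0,1]^d\to\mathbb R$ be accessible through its values. The task is to find a point where $f$ is nearly minimal. We write $\|\cdot\|$ for the maximum norm, $\lambda^d$ for Lebesgue measure, and
$$A(f,\delta)=\{x\in[0,1]^d: f(x)\le\min f+\delta\}.$$
The class $F^d_{L,D,\varrho}$ of HORN (2006) consists of the functions with
$$|f(x)-f(y)|\le L\|x-y\|,\qquad \lambda^d(A(f,\delta))\le D\delta^{d/2}\quad(0<\delta\le\varrho).$$
We always assume $0<\varrho<\frac14L^2D^{2/d}$.

Horn proved that the least worst case error with $n$ values is of order $L^2D^{2/d}n^{-2/d}$, and that the rate $n^{-2/d}$ can be reached without knowing any parameter. However, his cost bound for unknown $L\ge1$ exceeds the one for known $L$ by a factor of order $L^{hd/2}$, where $h\ge3$. We ask how much of this loss is necessary.

A *method* is a sequence $M=(M_n)$ of algorithms, where $M_n$ uses at most $n$ values. With $\Delta$ denoting the worst case error, put
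$$c_M(L,D,\varrho)=\limsup_{n\to\infty}n^{2/d}\Delta(M_n,F^d_{L,D,\varrho}),\qquad \varphi_M(L,D,\varrho)=\frac{c_M(L,D,\varrho)^{d/2}}{DL^d}.$$
The *overhead* of $M$ is $\varphi_M(L,D)=\sup_\varrho\varphi_M(L,D,\varrho)$. Thus $M$ reaches a small error $\varepsilon$ with about $\varphi_M\cdot DL^d\varepsilon^{-d/2}$ values.

Call $\varphi:(0,\infty)^2\to(0,\infty]$ *regular* if $DL^d\varphi(L,D)$ is nondecreasing in both variables. The classes are nested, so every overhead has this monotonicity.

A finite sequence of pairs $(L_i,D_i)$ is a *chain* if
$$D_{i+1}\ge D_i,\qquad K_{i+1}\le K_i/2,\qquad\text{where } K_i=L_iD_i^{2/d}.$$
The quantity $LD^{2/d}$ does not change when a class is multiplied by a positive constant. We define
$$H(\varphi)=\sup_{\text{chains}}\ \sum_i\frac1{\varphi(L_i,D_i)}$$
and
$$\kappa^{\rm det}=d\,4^{-d},\qquad \kappa^{\rm MC}=\beta_d\,d\,4^{-d},\qquad \beta_d=\frac2{d+2}\Bigl(\frac d{d+2}\Bigr)^{d/2}.$$
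In statements that cover deterministic and Monte-Carlo methods, $\kappa$ denotes the corresponding constant.

Section 2 contains two algorithms, and Section 3 the matching lower bounds. Together they give the following results.

- For regular $\varphi$, there is a method with overhead $O(\varphi)$ if and only if $H(\varphi)<\infty$ (Corollary 8).
- Every method satisfies, for every $D$,
$$\int_0^\infty\frac{dL}{L\,\varphi_M(L,D)}\le\frac1\kappa. \tag{1}$$
The constant is best possible in every dimension, for both kinds of methods. For known $D$, the least overhead that holds for all $L\in[L_0,L_1]$ is $(\kappa+o(1))\ln(L_1/L_0)$ as $L_1/L_0\to\infty$ (Theorem 7 and Corollary 10).
- If the overhead has to hold for all $D$ as well, the coefficient of the logarithm is at least $2^{-d}/9$ for deterministic methods (Theorem 11). For large $d$ this is exponentially larger than $\kappa^{\rm det}$.

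Section 4 lists some numerical values.

### 1.1 Some known complexity results

For known $L$, branch and bound under a volume condition was analyzed by PEREVOZCHIKOV (1990) and HORN (2006). Lemma 2 below is their argument. BACHOC ET AL. (2021) and ZHAO (2026) determine the cost of certifying an error level for an individual function. They also assume a known Lipschitz bound.

The method of JONES ET AL. (1993) needs no such bound. Neither do those of MUNOS (2011) and BARTLETT ET AL. (2019), which work under weaker smoothness assumptions. On Horn's class, the error bounds in the last two papers lose powers of $\ln n$, so they give no finite overhead. Another approach is to estimate $L$ by observed difference quotients, see STRONGIN, SERGEYEV (2000) and MALHERBE, VAYATIS (2017). We use this device in the last part of our second algorithm.

One can also run a known-$L$ algorithm for all $L=2^i$ with summable shares of the budget. This is the idea of Horn's diagonal scheme and of the universal search of LEVIN (1973). With slowly decaying shares it already gives the sufficiency in Corollary 9 for $s=0$, and we claim no novelty for that case. Our contributions are the lower bounds, the criterion in two parameters, and the exact constants.

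**Remark 1** Questions of the same type have been studied for noisy problems. HADIJI (2019) describes the admissible rates of cumulative regret for bandits with an unknown Hölder exponent. CARMON, HINDER (2024) bound the price of unknown parameters in stochastic convex optimization. Here the values are exact and only the final error counts. The price arises because different Lipschitz constants require knots in disjoint regions.

## 2 Optimization algorithms

An algorithm chooses its knots adaptively and returns a point $x_*$. Its error is $f(x_*)-\min f$, and its cost is the number of oracle calls. For a Monte-Carlo algorithm we take the expected error, while the bound on the cost holds for every realization. Without loss of generality, $M_n$ is defined for every continuous $f$ and stops after at most $n$ calls. Our algorithms return the best knot they have seen.

Both algorithms are based on the following *search*. Put $h_j=2^{-j}$, and let $x_Q$ denote the centre of a cube $Q$. The search starts in some step $j_0$ with the family $N_{j_0}$ of all closed dyadic cubes of side $h_{j_0}$ in $[0,1]^d$. In step $j$ it evaluates $f(x_Q)$ for all $Q\in N_j$. Let $f_j$ be the least value seen so far. The search chooses a threshold $t_j$, keeps
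$$T_j=\{Q\in N_j: f(x_Q)\le f_j+t_j\},$$
and discards the other cubes. Splitting each kept cube into $2^d$ cubes gives $N_{j+1}$.

Let $B(L,\varepsilon)$ be the search with $j_0=0$ and $t_j=Lh_j$, stopped after the first step with $Lh_j\le\varepsilon$.

**Lemma 2** *(1) Let $f$ be $L$-Lipschitz, and let $t_i\ge Lh_i$ for all steps $i<j$. Then every minimizer lies in a cube of $N_j$, and $f_j\le\min f+Lh_j/2$. For $i\le j$ and $Q\in N_i$,*
$$Q\subset A\bigl(f,\ f(x_Q)-f_j+Lh_i\bigr).$$

*(2) On $F^d_{L,D,\varrho}$, the algorithm $B(L,\varepsilon)$ has error at most $\varepsilon$ and cost at most*
$$4\cdot3^dDL^d\varepsilon^{-d/2}+1+2(4L/\varrho)^d.$$

**Proof.** 1. If $i<j$ and $Q\in N_i$ contains a minimizer, then $f(x_Q)\le\min f+Lh_i/2\le f_i+t_i$, so $Q$ is kept. Induction gives the first claim, and the bound on $f_j$ follows. For the inclusion, combine this bound with $f\le f(x_Q)+Lh_i/2$ on $Q$.

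2. The error bound follows from 1. The cost is $1+2^d\sum|T_j|$, summed over the steps with $Lh_j>\varepsilon$. The cubes of $T_j$ lie in $A(f,2Lh_j)$. Hence $|T_j|\le2^{d/2}DL^d(Lh_j)^{-d/2}$ if $2Lh_j\le\varrho$. In the other steps we use $|T_j|\le h_j^{-d}$. Summing the two geometric series gives the claim. □

The first algorithm realizes a prescribed regular overhead $\varphi$. It performs a single search, keeps a list of parameter pairs, and always applies the largest Lipschitz constant on the list.

For $m\in\mathbb N$, let $j_0$ be the largest integer with $2^{j_0d}\le m$, and put
$$\Gamma=\{2^i:i\in\mathbb Z,\ |i|\le j_0/2\},\qquad \varepsilon(L,D)=L^2\bigl(D\varphi(L,D)/m\bigr)^{2/d}.$$
By regularity, $\varepsilon$ is nondecreasing in both variables.

> **Algorithm $U(\varphi,m)$.** Set $P=\Gamma\times\Gamma$. For $j=j_0,j_0+1,\dots$:
>
> 1. Evaluate $f$ at the centres of $N_j$. For $L'\in\Gamma$, let $V_j(L')$ be the total volume of the cubes $Q\in N_j$ with $f(x_Q)\le f_j+L'h_j$.
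> 2. Delete from $P$ every pair $(L,D)$ that is
>    - *served*: $Lh_j\le\varepsilon(L/2,D/2)$, or
>    - *refuted*: $V_j(L')>D(2L'h_j)^{d/2}$ for some $L'\in\Gamma$ with $L'\ge L$.
> 3. If $P$ is empty, stop. Otherwise let $L_j$ be the largest first component in $P$, and use the threshold $t_j=L_jh_j$.

The algorithm stops because $P$ is finite and $\varepsilon$ is positive.

**Theorem 3** *Let $\varphi$ be regular with $H(\varphi)\le1$.*

*(1) Error estimation: For all $L,D,\varrho$ and all sufficiently large $m$,*
$$\Delta(U(\varphi,m),F^d_{L,D,\varrho})\le\varepsilon(L,D)/2.$$

*(2) Cost estimation: For every $f$, the cost is at most $8^{d+1}m$.*

*Consequently, the choice $m=\lfloor n/8^{d+1}\rfloor$ gives a deterministic method with overhead at most $8\cdot6^d\varphi$.*

**Proof.** 1. Round $L$ and $D$ up to powers of two, $\bar L$ and $\bar D$. Let $m$ be so large that $\bar L,\bar D\in\Gamma$ and $2\cdot2^{-j_0/2}\le\varrho$. For $f\in F^d_{L,D,\varrho}$, consider the step $j$ in which $(\bar L,\bar D)$ is deleted.

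All earlier thresholds satisfy $t_i\ge\bar Lh_i$, so Lemma 2 applies. For $L'\in\Gamma$ with $L'\ge\bar L$, the cubes counted in $V_j(L')$ lie in $A(f,2L'h_j)$, and $2L'h_j\le\varrho$. So the pair is not refuted. It is therefore served, and
$$f_j-\min f\le\bar Lh_j/2\le\varepsilon(\bar L/2,\bar D/2)/2\le\varepsilon(L,D)/2.$$

2. Consider the steps $j$ after which $P$ is not empty. The cost is at most $m+2^d\sum_j|T_j|$, summed over these steps. For each of them choose a surviving pair $(L_j,D_j')$, and put
$$D_j=\min_{i\ge j}D_i',\qquad K_j=L_jD_j^{2/d},\qquad \varphi_j=\varphi(L_j/2,D_j/2).$$
The sequence $D_j$ is nondecreasing.

Let $i\ge j$. The pair $(L_i,D_i')$ survived step $j$, and $L_j\ge L_i$. The test with $L'=L_j$ therefore gives $|T_j|h_j^d\le D_i'(2L_jh_j)^{d/2}$. Taking the minimum over $i$, we get
$$|T_j|\le(2K_j/h_j)^{d/2}. \tag{2}$$
The pair $(L_j,D_j')$ was not served in step $j$. Hence $L_jh_j>\varepsilon(L_j/2,D_j/2)$, that is,
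$$(K_j/h_j)^{d/2}<2^{d+1}m/\varphi_j. \tag{3}$$

Mark the last of these steps. Having marked $i$, mark the largest $j<i$ with $K_j\ge2K_i$, and continue as long as possible. In increasing order of $i$, the marked pairs $(L_i/2,D_i/2)$ form a chain.

Assign each step $j$ to the first marked step $i\ge j$. Then $K_j\le2K_i$, and (2) and (3) give
$$|T_j|\le2^d\,2^{-(i-j)d/2}(K_i/h_i)^{d/2}\le2\cdot4^d\,2^{-(i-j)d/2}\,m/\varphi_i.$$
The steps assigned to $i$ thus contribute at most $7\cdot4^dm/\varphi_i$ to $\sum_j|T_j|$. The cost is at most $m+7\cdot8^dmH(\varphi)\le8^{d+1}m$.

The resulting overhead is at most $8^{d+1}2^{-d/2}\varphi\le8\cdot6^d\varphi$. □

The second algorithm is given $D$ and an interval $[L_0,L_1]$. It aims at the error $aL^2$ for all $L$ in this interval, where $a$ is small.

Its design comes from the following observation. Suppose that the knots in some region have values $t$ above the best value, and form a grid of spacing $s$. An $L$-Lipschitz function can then fall below the best value in this region by at most $Ls/2-t$. This is at most $aL^2$ for all $L$ exactly when $s\le4\sqrt{at}$. So we estimate the heights $t$ by a cheap search, and then sample with this spacing.

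Fix $\eta\in(0,1)$ and put
$$\ell_j=\min\{L_1,\eta^5h_j/a\},\qquad t_j=\ell_jh_j/\eta.$$
Let $p$ be the last step with $\ell_p=L_1$. It exists for small $a$, and $t_p\to0$ as $a\to0$. We have
$$t_j\le\eta^4h_j^2/a\le2t_j\qquad(j\ge p). \tag{4}$$

Consider the search with these thresholds and $j_0=0$. For $j\ge p$, let $\mathcal Q_j$ consist of $T_j$ and the cubes discarded in steps $p+1,\dots,j$. These cubes tile the union $R$ of the cubes in $T_p$. Give $Q\in\mathcal Q_j$ the *height*
$$\tau_j(Q)=\min\bigl\{t_p,\ \max\{t_j,\ f(x_Q)-f_j\}\bigr\}.$$
A cube of side $h_i$ has height at least $t_i$. The cubes of $T_j$ have height $t_j$, and the discarded ones satisfy $f(x_Q)\ge f_j+\tau_j(Q)$. We say that step $j$ *passes* if
$$\sum_{Q\in\mathcal Q_j:\ \tau_j(Q)\le t}\lambda^d(Q)\le D\bigl((1+\eta)t\bigr)^{d/2}\qquad\text{for all }t>0. \tag{5}$$

> **Algorithm $W(a,\eta,\omega)$**, with a shift $\omega\in[0,1]^d$.
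>
> 1. *Survey.* Run the search up to the first step $k+1>p$ that does not pass or has $\ell_{k+1}<L_0$. Put $\mathcal Q=\mathcal Q_k$ and $\tau=\tau_k$.
> 2. *Sweep.* For each $Q\in\mathcal Q$, put $s_Q=4\sqrt{a\tau(Q)}$. Take the points of the grid $s_Q(\mathbb Z^d+\omega)$ within distance $s_Q/2$ of $Q$. Project them coordinatewise onto $Q$ and evaluate $f$ there.
> 3. *Repair.* Let $\hat L$ be the maximum of $\ell_{k+1}$ and all quotients $|f(x)-f(y)|/\|x-y\|$ for distinct knots used so far. Run $B(\eta^{-4}\hat L,\ \eta a\hat L^2)$ for at most $5\cdot3^d\eta^{-5d}Da^{-d/2}$ calls.

**Theorem 4** *Let $L\in[L_0,L_1]$ and $f\in F^d_{L,D,\varrho}$. Let $a$ be sufficiently small, depending on $d,\eta,D,L_1,\varrho$ only.*

*(1) Error estimation: For every $\omega$, the error of $W(a,\eta,\omega)$ is at most $(1+\eta)^2aL^2$. For uniformly distributed $\omega$, the expected error is at most $(\beta_d^{2/d}+7\eta)\,aL^2$.*

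*(2) Cost estimation: For every $\omega$, the cost is at most $\Phi Da^{-d/2}$, where*
$$\Phi=(1+C\eta)\,d\,4^{-d}\ln(L_1/L_0)+C_\eta.$$
*Here $C$ depends only on $d$, and $C_\eta$ only on $d$ and $\eta$.*

**Proof.** We may assume $2t_p\le\varrho$. By Lemma 2, the set $R$ contains all minimizers and lies in $A(f,(1+\eta)t_p)$.

We first show that every step $j\ge p$ with $\ell_j\ge L$ passes. Since all heights are at most $t_p$, it suffices to prove $Q\subset A(f,(1+\eta)\tau_j(Q))$ for $Q\in\mathcal Q_j$. If $\tau_j(Q)=t_p$, this follows from $Q\subset R$. Otherwise $f(x_Q)-f_j\le\tau_j(Q)$. If $Q$ has side $h_i$, then also $Lh_i\le\ell_ih_i=\eta t_i\le\eta\tau_j(Q)$, and Lemma 2 gives the inclusion.

It follows that steps $p,\dots,k$ pass, and that $\ell_{k+1}<L$ whichever condition ended the survey. Hence $\hat L\le L$.

1. Suppose first that $L\le\eta^{-4}\hat L$. By Lemma 2(2) and $\hat L\le L_1$, the repair ends within its budget when $a$ is small. The error is then at most $\eta aL^2$.

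For the other case, fix a minimizer $x^*$ and a cube $Q\in\mathcal Q$ containing it. Put $\tau=\tau(Q)$ and $\gamma=f_k-\min f$. These objects do not depend on $\omega$, and the error never exceeds $\gamma$.

Let $\xi s_Q/2$ be the distance from $x^*$ to the grid used for $Q$. Then $0\le\xi\le1$, and for uniform $\omega$ we have $\mathbb P(\xi\le u)=u^d$. Projection onto $Q$ does not increase distances to $x^*$. So the sweep has a knot $z\in Q$ with
$$f(z)\le\min f+2\xi L\sqrt{a\tau}. \tag{6}$$

Now suppose that $\hat L<\eta^4L$. If $Q\in T_k$, then
$$\tau=t_k\le4t_{k+1}=4a\eta^{-6}\ell_{k+1}^2\le4\eta^2aL^2,$$
and by (6) the error is at most $4\eta aL^2$.

If $Q$ was discarded, we use $\|z-x_Q\|\le\eta^{-2}\sqrt{a\tau}$, which follows from (4). Both $z$ and $x_Q$ are knots, so
$$f(z)\ge f(x_Q)-\hat L\|z-x_Q\|\ge f_k+\tau-\eta^2L\sqrt{a\tau}.$$
With (6), and maximizing over $\tau$, we obtain
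$$\gamma\le(2\xi+\eta^2)L\sqrt{a\tau}-\tau\le(\xi+\eta)^2aL^2.$$

To sum up, the error is at most $4\eta aL^2$ unless $\gamma\le(\xi+\eta)^2aL^2$. This proves the bound for fixed $\omega$.

For random $\omega$, write $\gamma=(u+\eta)^2aL^2$ with $u\ge-\eta$. If $u\notin[0,1]$, the error is always at most $4\eta aL^2$. Otherwise its expectation is at most
$$\bigl(4\eta+(u+\eta)^2(1-u^d)\bigr)aL^2\le\bigl(7\eta+u^2(1-u^d)\bigr)aL^2.$$
The maximum of $u^2(1-u^d)$ is attained at $u^d=2/(d+2)$ and equals $\beta_d^{2/d}$.

2. Put $\nu=Da^{-d/2}$ and $\Lambda=L_1/L_0$. For $j<p$ with $2t_j\le\varrho$, Lemma 2 and $h_j\ge2^{p-j}aL_1\eta^{-5}$ give
$$|T_j|\le D(2t_j)^{d/2}h_j^{-d}\le2^{d/2}\,2^{-(p-j)d/2}\,\nu.$$
The steps with $2t_j>\varrho$ contribute an amount bounded independently of $a$. So for small $a$, steps $0,\dots,p$ cost at most $\nu$ times a constant depending on $d$.

For $p\le j\le k$, we get $|T_j|\le2^{d/2}\eta^{2d}\nu$ from (4) and (5). If $k>p$, then $\ell_k\ge L_0$ and $\ell_{p+1}<L_1$. In all cases, therefore, $2^{k-p}\le2\Lambda$. The cost of steps $p+1,\dots,k+1$ and the number $|\mathcal Q|$ are thus both at most
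$$Z=3^d\eta^{2d}(\log_2\Lambda+2)\,\nu.$$

On a cube of side $h$, the sweep uses at most $(h/s_Q+2)^d\le(1+\eta)^d(h/s_Q)^d+(4/\eta)^d$ knots. Its total cost is at most
$$(1+\eta)^d\,4^{-d}a^{-d/2}\sum_{Q\in\mathcal Q}\lambda^d(Q)\,\tau(Q)^{-d/2}+(4/\eta)^dZ.$$
Let $V(t)$ be the left side of (5) for $j=k$. It vanishes for $t<t_k$ and is constant for $t\ge t_p$. Hence
$$\sum_{Q\in\mathcal Q}\lambda^d(Q)\,\tau(Q)^{-d/2}=\frac d2\int_0^\infty\frac{V(t)}{t^{d/2+1}}\,dt\le(1+\eta)^{d/2}D\Bigl(\frac d2\ln\frac{t_p}{t_k}+1\Bigr).$$
Here $t_p/t_k\le4^{k-p}\le4\Lambda^2$, and $(4/\eta)^dZ=(12\eta)^d(\log_2\Lambda+2)\nu$. Adding the budget of the repair proves the claim. □

## 3 Optimality results

We prove that

- the condition on chains in Theorem 3 is necessary,
- both leading constants given by Theorem 4 are optimal,
- for large $d$, these constants cannot be reached without knowing $D$.

All three statements follow from one lemma. It uses fooling functions, as in BAKHVALOV (1959) and in Horn's lower bound. The difference is that fooling functions from many classes are perturbations of one function, which has a separate plateau for each class.

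**Lemma 5** *Let $L_i,D_i,v_i,t_i,\varepsilon_i>0$ for $i=1,\dots,k$, and put $\ell=\min_iL_i$. Assume for every $i$ that $\varrho<\frac14\ell^2D_i^{2/d}$ and*
$$\sum_{l:\ t_l\le t}v_l\le D_i(t+\varepsilon_i)^{d/2}\qquad\text{for all }t\ge0. \tag{7}$$
*Let $M$ be a Monte-Carlo method with $c_i=c_M(L_i,D_i,\varrho)<\varepsilon_i$ for all $i$. Then*
$$\sum_{i=1}^k\pi_i\,v_i\Bigl(\frac{L_i}{2(t_i+\varepsilon_i)}\Bigr)^d\le1 \tag{8}$$
*with $\pi_i=1-c_i/\varepsilon_i$. If $M$ is deterministic, (8) holds with $\pi_i=1$.*

**Proof.** Fix $\theta\in(0,1)$. Choose pairwise disjoint closed axis-parallel cubes $B_i'$ of volume $\theta v_i$, all contained in some cube $[-r,r]^d$. Let $z_0$ be the centre of $[0,1]^d$, and put
$$\sigma=n^{-1/d},\qquad B_i=z_0+\sigma B_i',\qquad g(x)=\min_i\bigl(\sigma^2t_i+\ell\operatorname{dist}(x,B_i)\bigr).$$
The distances between the $B_i$ are of order $\sigma$. So for large $n$ we have $B_i\subset[0,1]^d$ and $g=\sigma^2t_i$ on $B_i$.

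The cube $B_i$ contains
$$m_i=(1+o(1))\,n\,\theta v_i\Bigl(\frac{L_i}{2(t_i+\varepsilon_i)}\Bigr)^d$$
disjoint open cubes $Q$ of radius $\sigma^2(t_i+\varepsilon_i)/L_i$. For each of them define
$$f_Q(x)=\min\{g(x),\ L_i\|x-x_Q\|-\sigma^2\varepsilon_i\}.$$
This function is $L_i$-Lipschitz and has minimum $-\sigma^2\varepsilon_i$. Since $\ell\le L_i$, it equals $g$ outside $Q$.

We show that $f_Q\in F^d_{L_i,D_i,\varrho}$ for large $n$. The set $A(f_Q,\delta)$ is covered by the ball of radius $\delta/L_i$ around $x_Q$ and the $(\delta/\ell)$-neighbourhoods of those $B_l$ with $\sigma^2(t_l+\varepsilon_i)\le\delta$. By the assumption on $\varrho$, there is a constant $T$ with $2r/\sqrt T+2\sqrt\varrho/\ell\le D_i^{1/d}$ for all $i$.

- If $T\sigma^2\le\delta\le\varrho$, all these sets lie in one cube of side $2\sigma r+2\delta/\ell\le D_i^{1/d}\sqrt\delta$.
- If $\delta<T\sigma^2$, the ball has volume $o(1)\,\delta^{d/2}$, and the neighbourhood of $B_l$ has volume $(1+o(1))\theta v_l\sigma^d$, uniformly in $\delta$. By (7), the total volume is at most $(\theta+o(1))D_i\delta^{d/2}$.

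So the level set condition holds for large $n$.

Run $M_n$ on $g$. Let $X_i$ be the number of small cubes in $B_i$ that contain a knot or the returned point. Then $\sum_iX_i\le n+1$. If $Q$ is not counted, the run on $f_Q$ is the same, and its error is at least $\sigma^2\varepsilon_i$ because $g\ge0$. Averaging over the $m_i$ cubes gives
$$n^{2/d}\Delta(M_n,F^d_{L_i,D_i,\varrho})\ge\varepsilon_i\,(1-\mathbb EX_i/m_i).$$
Thus $\liminf_n\mathbb EX_i/m_i\ge1-c_i/\varepsilon_i$. For deterministic $M$, a single uncounted cube forces an error of at least $\sigma^2\varepsilon_i$, so $X_i=m_i$ for large $n$.

Divide $\sum_i\mathbb EX_i\le n+1$ by $n$, let $n\to\infty$, and then let $\theta\to1$. □

**Theorem 6** *Every deterministic or Monte-Carlo method satisfies $H(\varphi_M)\le12\cdot6^d$.*

**Proof.** Take a chain, omit its pairs with infinite overhead, and choose real numbers $\varphi_i>\varphi_M(L_i,D_i)$. Put
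$$\varepsilon_i=2L_i^2(D_i\varphi_i)^{2/d},\qquad w_i=D_i\varepsilon_i^{d/2}=2^{d/2}K_i^d\varphi_i.$$

Select the first index. Having selected $i$, select the first later index $l$ with $w_l\le w_i/2$, and so on. An index $l$ that is skipped after $i$ has $w_l>w_i/2$, and therefore
$$1/\varphi_l<2(K_l/K_i)^d/\varphi_i\le2\cdot2^{-(l-i)}/\varphi_i.$$
So the selected indices carry at least one third of $\sum_i1/\varphi_i$. We keep only these. Then $w_i$ at least halves from one index to the next, and $\varepsilon_i$ decreases.

Put $t_i=\varepsilon_i$ and $v_i=w_i/2$. To check (7), let $l$ be the first index with $t_l\le t$. If there is none, the sum is empty. Otherwise it is at most $w_l$. For $l\ge i$ we have $w_l\le w_i=D_i\varepsilon_i^{d/2}$. For $l<i$ we have $w_l=D_lt_l^{d/2}\le D_it^{d/2}$.

Lemma 5 now applies for small $\varrho$, with $\pi_i\ge1/2$. Each term in (8) is at least $\frac14\,2^{-5d/2}/\varphi_i$. The sum of $1/\varphi_i$ over the original chain is therefore at most $12\cdot2^{5d/2}\le12\cdot6^d$. □

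The next bound holds even if $D$ and $\varrho$ are both known.

**Theorem 7** *Fix $D$ and $\varrho$, and put $L_*=2\varrho^{1/2}D^{-1/d}$. Every method satisfies*
$$\int_{L_*}^\infty\frac{dL}{L\,\varphi_M(L,D,\varrho)}\le\frac1\kappa.$$
*Letting $\varrho\to0$ gives (1).*

**Proof.** The function $y(L)=c_M(L,D,\varrho)^{d/2}$ is nondecreasing. Fix $q>1$ and $u\in(0,1)$. For $i\in\mathbb Z$ put
$$b_i=\sup\{L>L_*:y(L)\le q^i\},\qquad\sup\emptyset=0.$$
Take finitely many indices with $b_i>0$, and any $L_i\in(L_*,b_i)$. Put
$$D_i=D,\qquad t_i=\varepsilon_i=q^{2i/d}/u,\qquad v_i=(1-1/q)\,Dt_i^{d/2}.$$
Then $\sum_{l\le i}v_l\le Dt_i^{d/2}$, which gives (7). Also $c_i\le u\varepsilon_i$. Lemma 5 yields
$$(1-1/q)\,D\,4^{-d}u^{d/2}\sum_i\pi_iL_i^dq^{-i}\le1.$$

In the deterministic case let $u\to1$. In the Monte-Carlo case use $\pi_i\ge1-u$ and choose $u=d/(d+2)$, so that $u^{d/2}(1-u)=\beta_d$. Letting $L_i\to b_i$ and exhausting the indices, we obtain in both cases
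$$(1-1/q)\,\frac Dd\sum_{i\in\mathbb Z}b_i^dq^{-i}\le\frac1\kappa. \tag{9}$$

For every $L>L_*$, summing a geometric series gives
$$\frac1{y(L)}\le q\,(1-1/q)\sum_{i:\ q^i\ge y(L)}q^{-i}\le q\,(1-1/q)\sum_{i:\ b_i\ge L}q^{-i}.$$
Multiply by $DL^{d-1}$ and integrate. By (9), the integral in the theorem is at most $q/\kappa$. Let $q\to1$. □

**Corollary 8** *Let $\varphi\not\equiv\infty$ be regular. There are a method $M$ and a constant $C$ with $\varphi_M\le C\varphi$ if and only if $H(\varphi)<\infty$. The infimum of these constants lies between $H(\varphi)/(12\cdot6^d)$ and $8\cdot6^dH(\varphi)$, for deterministic and for Monte-Carlo methods.*

**Proof.** If $\varphi_M\le C\varphi$, then $H(\varphi)\le C\,H(\varphi_M)$, and Theorem 6 applies. Conversely, apply Theorem 3 to $H(\varphi)\varphi$. □

**Corollary 9** *Let $s\ge0$, and let $w:(0,\infty)\to(0,\infty)$ be such that $\sqrt x\,w(x)$ is nondecreasing. A method with overhead $O(w(LD^s))$, uniformly in $L$ and $D$, exists if and only if*
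$$s\le2/d\qquad\text{and}\qquad\int_0^\infty\frac{dx}{x\,w(x)}<\infty.$$

**Proof.** The integral condition is necessary by (1). If $s>2/d$, the curve $LD^s=1$ contains chains of every length, and Theorem 6 excludes a bounded overhead on it.

Now let both conditions hold, and put $x=LD^s$. The function $\varphi(L,D)=w(x)$ is regular, since $DL^d\varphi=D^{1-s/2}L^{d-1/2}\sqrt x\,w(x)$. Along a chain, $x_i=K_iD_i^{s-2/d}$ at least halves at each step. Moreover,
$$\frac1{w(x_i)}\le\frac{\sqrt2}{\ln2}\int_{x_i/2}^{x_i}\frac{dx}{x\,w(x)}.$$
These intervals do not overlap, so $H(\varphi)<\infty$. □

For $s=0$, the factor $L^{hd/2}$ in Horn's bound can thus be replaced by $\ln L\,(\ln\ln L)^2$ for large $L$, but not by $\ln L\,\ln\ln L$. For $s=2/d$ we obtain overheads that do not depend on the unit in which $f$ is measured.

**Corollary 10** *Fix $d$ and $D$. For deterministic and for Monte-Carlo methods,*
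$$\inf_M\ \sup_{L_0\le L\le L_1}\varphi_M(L,D)=(\kappa+o(1))\ln\frac{L_1}{L_0}\qquad\text{as }L_1/L_0\to\infty.$$
*In particular, the constant in (1) cannot be improved.*

**Proof.** By (1), the left side is at least $\kappa\ln(L_1/L_0)$.

For the upper bound, define $a$ by $\Phi Da^{-d/2}=n$, with $\Phi$ from Theorem 4. Let $M_n$ be $W(a,\eta,\omega)$, cut off after $n$ calls. For every $\varrho$ and large $n$, the cut-off has no effect on the classes with $L\in[L_0,L_1]$. The overhead on this interval is at most $(1+\eta)^d\Phi$ for $\omega=0$, and at most $(\beta_d^{2/d}+7\eta)^{d/2}\Phi$ for uniform $\omega$. Divide by $\ln(L_1/L_0)$, let $L_1/L_0\to\infty$, and then let $\eta\to0$. □

The algorithm $B$ for known $L$ makes no use of $D$. The algorithm $W$ does, and for large $d$ this cannot be avoided.

**Theorem 11** *Let $0<\Psi<\infty$, and suppose that $\varphi_M(L,D)\le\Psi$ for all $L\in[L_0,L_1]$ and all $D>0$. If $M$ is deterministic, then*
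$$\Psi\ge\tfrac19\,2^{-d}\ln(L_1/L_0).$$
*For Monte-Carlo methods, the same holds with the right side divided by $d+1$.*

**Proof.** For $q>1$ and $i\in\mathbb Z$ put
$$t_i=q^{2i},\qquad\varepsilon_i=d\,t_i,\qquad v_i=(1-1/q)\,q^i,\qquad D_i=q^i\varepsilon_i^{-d/2}.$$
Condition (7) holds, since by Bernoulli's inequality
$$\sum_{l:\ t_l\le t}v_l\le\sqrt t\le q^i(1+d\,t/\varepsilon_i)^{1/2}\le D_i(t+\varepsilon_i)^{d/2}.$$

Define $L_i$ by $(1+1/d)L_i^2(D_i\Psi)^{2/d}=\varepsilon_i$. Then $L_{i+1}/L_i=q^{2-1/d}$. So at least $\ln(L_1/L_0)/(2\ln q)-1$ terms of this sequence lie in the given interval.

Apply Lemma 5 to these indices, with small $\varrho$. We have $c_i\le\varepsilon_id/(d+1)$, so $\pi_i\ge1/(d+1)$ in the Monte-Carlo case. Each term in (8) equals
$$\pi_i\,(1-1/q)\,2^{-d}(1+1/d)^{-3d/2}/\Psi.$$
Let $q\to1$ and use $2e^{3/2}<9$. □

## 4 Numerical values

The table shows the constants of Corollary 10.

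| $d$ | $\kappa^{\rm det}$ | $\kappa^{\rm MC}$ | $\kappa^{\rm det}/\kappa^{\rm MC}$ |
|---|---|---|---|
| 1 | 0.25000 | 0.09623 | 2.60 |
| 2 | 0.12500 | 0.03125 | 4.00 |
| 3 | 0.04688 | 0.00871 | 5.38 |
| 4 | 0.01563 | 0.00231 | 6.75 |

The quotient is asymptotic to $ed/2$. Randomization therefore does not change which orders of overhead are possible, but it lowers the leading constant in every dimension.

These constants refer to the limit $n\to\infty$ followed by $L_1/L_0\to\infty$. For moderate ratios, the term $C_\eta$ in Theorem 4 dominates our upper bound. We have not determined the exact coefficient of the logarithm for unknown $D$, where Theorem 11 gives only a lower bound.
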